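# A short proof of the 5/4 bound and asymptotic optimality of SEPT in Bayesian scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two classes of exponentially distributed jobs are to be sequenced on one machine, without preemption, to minimize the expected total completion time. The rate of one class is known. The rate of the other has a gamma prior and is learned from completed jobs. For a single job of known rate, Marbán, Rutten, and Vredeveld proved that the shortest expected processing time policy (SEPT) costs less than 5/4 times the optimum, and that the ratio tends to 1 as the other class grows. We derive both statements from one identity on pairs of jobs and a count of these pairs. The proof needs no dynamic program, induction, or calculus. An example shows that 5/4 is best possible.

## 1 Introduction

For independent jobs with known distributions, sequencing by expected processing time is optimal on a single machine [9]. When a parameter has to be learned, it may pay to run a seemingly longer job for the information it provides [3]. Marbán, Rutten, and Vredeveld [4] bounded what SEPT loses by ignoring this information value. This paper gives a short proof of their bounds.

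**Problem definition.** Classes $J^A$ and $J^B$ contain $n_A$ and $n_B$ jobs, numbered $1,\dots,n$ with $n=n_A+n_B$. All jobs are available at time zero and are processed non-preemptively on one machine. The processing time $P_j$ of job $j$ is exponential, with unknown rate $\vartheta$ in class $J^A$ and known rate $\mu>0$ in class $J^B$. Given $\vartheta$, the processing times are independent. The prior of $\vartheta$ is a gamma distribution with shape $\alpha>1$ and rate $\omega>0$.

The *history* $H_k$ lists the first $k-1$ jobs processed and their processing times. A *policy* $\Pi$ selects the $k$th job as a function of $H_k$. Nothing is lost by this definition, because idling reveals no information and a randomized policy is a mixture of deterministic ones. We write $\mathbb E[\Pi]$ for the expectation of the sum of completion times $\sum_j C_j^\Pi$, and $\mathbb E[\mathrm{OPT}]=\inf_\Pi\mathbb E[\Pi]$. All expectations include the prior.

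Since decisions depend only on earlier observations, conditioning on a history amounts to conditioning on the observed processing times. If $H_k$ contains $\ell$ jobs of class $J^A$, of total length $s$, then the usual gamma update [2] gives, for each waiting job $j$,

$$
\mathbb E[P_j\mid H_k]=
\begin{cases}
\dfrac{\omega+s}{\alpha+\ell-1} & \text{if } j\in J^A,\\[2mm]
1/\mu & \text{if } j\in J^B.
\end{cases}
\tag{1}
$$

SEPT always starts a waiting job that minimizes (1), with ties broken by any rule. For the upper bounds, all we need from (1) is that the means are finite and agree for waiting jobs of the same class.

**Related work.** Optimal policies in this setting were studied by Burnetas and Katehakis [1] and by Hamada and Glazebrook [3]. For $n_B=1$, Theorems 1–3 of [4] state that $\mathbb E[\mathrm{SEPT}]/\mathbb E[\mathrm{OPT}]$ is less than $(n_A+3)/(n_A+1)$ for $n_A\ge3$, less than $6/5$ for $n_A=2$, and less than $5/4$ for all $n_A$. The proof there builds on a dynamic program. It uses seven lemmas, three inductions, and an explicit integration and optimization for $n_A=2$.

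The same authors later obtained a tight factor 2 for arbitrary class sizes, also when both rates are unknown [5, 6]. In [6], the policy considered here is called $\ell$-SEPT, and it is shown to be no worse than sequencing by prior means. As we recall, that work reaches the factor 2 through the expression in Theorem 1 below, by inductive arguments on the cost recursions. We were unable to consult the full texts of [5, 6], and we claim no novelty for that expression or its tightness.

Splitting the total completion time into pairwise delays is a standard device; see Motwani, Phillips, and Torng [8]. Closest in method are Merlis et al. [7], who express the excess cost of a non-preemptive learning algorithm through misordered pairs, weighted by differences of the true means. Our identity (3) is an analogue with posterior means.

**Our contribution.** We prove all three bounds of [4], including their strictness, by comparing SEPT with an arbitrary policy one pair of jobs at a time. With posterior means, the definition of SEPT fixes the sign of every term in the pairwise identity. It follows that SEPT can lose only on pairs that mix the two classes and avoid the other policy's first job. It then remains to count these pairs. The argument is the same for all class sizes and uses no result of [4, 5, 6].

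Section 2 contains the only lemma. Section 3 does the counting and deduces asymptotic optimality. Section 4 reads off the constants $6/5$ and $5/4$ and shows that they are tight.

## 2 Pairwise delay formulation

By a *pair* we mean an unordered pair of jobs $i,j$, where $i=j$ is allowed. There are $N=n(n+1)/2$ pairs. The *delay* $D_{ij}^\Pi$ is the processing time of whichever of $i$ and $j$ is started first by $\Pi$, and $D^\Pi_{jj}=P_j$. The completion time of a job is its own length plus the lengths of its predecessors, so

$$
\mathbb E[\Pi]=\sum_{i\le j}\mathbb E[D_{ij}^\Pi]. \tag{2}
$$

**Lemma 1.** *Let $i$ and $j$ be jobs.*

*(a) If they are in the same class, then $\mathbb E[D_{ij}^\Pi]=\mathbb E[P_j]$ for every policy $\Pi$.*

*(b) Whatever their classes, $\mathbb E[D_{ij}^{\mathrm{SEPT}}]\le\min\{\mathbb E[P_i],\mathbb E[P_j]\}$.*

*Proof.* We may assume $i\ne j$. Let $I_k$ be the indicator that $\Pi$ selects $i$ as its $k$th job while $j$ is still waiting. Then $D_{ij}^\Pi-P_j=\sum_k I_k(P_i-P_j)$. As $I_k$ is a function of $H_k$,

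$$
\mathbb E[D_{ij}^\Pi]-\mathbb E[P_j]
=\sum_{k=1}^{n}\mathbb E\Big[I_k\big(\mathbb E[P_i\mid H_k]-\mathbb E[P_j\mid H_k]\big)\Big]. \tag{3}
$$

If $i$ and $j$ are in the same class, every term is zero by (1). If $\Pi=\mathrm{SEPT}$, every term is nonpositive by the definition of SEPT. This gives $\mathbb E[D_{ij}^{\mathrm{SEPT}}]\le\mathbb E[P_j]$, and exchanging $i$ and $j$ completes (b). $\square$

## 3 Asymptotic optimality of SEPT

**Theorem 1.** *Let $n_A,n_B\ge1$ and $q=n_An_B-\min\{n_A,n_B\}$. Then*

$$
\frac{\mathbb E[\mathrm{SEPT}]}{\mathbb E[\mathrm{OPT}]}\le 1+\frac{q}{N-q},
$$

*and the inequality is strict if $q>0$.*

*Proof.* Let $X$ and $Y$ be the processing times of a job in $J^A$ and a job in $J^B$. Put $m=\min\{\mathbb E[X],\mathbb E[Y]\}$ and $\delta=\mathbb E[\min\{X,Y\}]$, so that $0<\delta\le m$.

Fix a policy $\Pi$. Its first job is chosen before any observation and is therefore not random. Call a pair *bad* if its jobs are in different classes and neither is this first job. Call all other pairs *good*. The number of bad pairs is $(n_A-1)n_B$ or $n_A(n_B-1)$, hence at most $q$.

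- For a good pair, $\mathbb E[D^\Pi_{ij}]$ equals $\mathbb E[P_i]$ or $\mathbb E[P_j]$. This is immediate if the pair contains the first job, and it is Lemma 1(a) otherwise. So $\mathbb E[D^\Pi_{ij}]\ge m$ and, by Lemma 1(b), $\mathbb E[D^\Pi_{ij}]\ge\mathbb E[D^{\mathrm{SEPT}}_{ij}]$.
- For a bad pair, $\mathbb E[D^{\mathrm{SEPT}}_{ij}]\le m$ by Lemma 1(b), and $\mathbb E[D^\Pi_{ij}]\ge\delta$ because $D^\Pi_{ij}\ge\min\{P_i,P_j\}$.

Summing as in (2), we obtain

$$
\mathbb E[\mathrm{SEPT}]\le\mathbb E[\Pi]+q(m-\delta)
\qquad\text{and}\qquad
\mathbb E[\Pi]\ge(N-q)m .
$$

Both inequalities hold for every $\Pi$, and hence for the infimum $\mathbb E[\mathrm{OPT}]$. Therefore

$$
\frac{\mathbb E[\mathrm{SEPT}]}{\mathbb E[\mathrm{OPT}]}\le1+\frac{q}{N-q}\cdot\frac{m-\delta}{m},
$$

and the last factor is less than 1. $\square$

For $n_B=1$ and $n_A\ge1$ we have $q=n_A-1$ and $N-q=(n_A^2+n_A+4)/2$, so the theorem reads

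$$
\frac{\mathbb E[\mathrm{SEPT}]}{\mathbb E[\mathrm{OPT}]}\le1+\frac{2(n_A-1)}{n_A^2+n_A+4},
\qquad\text{strictly if } n_A\ge2. \tag{4}
$$

**Corollary 1.** *If $n_B=1$ and $n_A\ge1$, then*

$$
\mathbb E[\mathrm{SEPT}]<\frac{n_A+3}{n_A+1}\,\mathbb E[\mathrm{OPT}].
$$

*In particular, $\mathbb E[\mathrm{SEPT}]/\mathbb E[\mathrm{OPT}]\to1$ as $n_A\to\infty$, uniformly in $\omega$, $\alpha$, and $\mu$.*

*Proof.* Since $(n_A-1)(n_A+1)<n_A^2+n_A+4$, the right-hand side of (4) is less than $1+2/(n_A+1)$. The ratio is at least 1 because SEPT is a policy. $\square$

## 4 Performance guarantee for SEPT

**Theorem 2.** *If $n_B=1$, then for every $n_A\ge0$,*

$$
\mathbb E[\mathrm{SEPT}]<\tfrac54\,\mathbb E[\mathrm{OPT}].
$$

*For $n_A=2$, the factor $5/4$ can be replaced by $6/5$.*

*Proof.* The ratio is 1 for $n_A=0$, where there is only one job, and for $n_A=1$ by (4). For $n_A\ge2$, inequality (4) is strict. Its right-hand side equals $6/5$ at $n_A=2$. It never exceeds $5/4$, because for every integer $n_A$,

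$$
(n_A^2+n_A+4)-8(n_A-1)=(n_A-3)(n_A-4)\ge0. \qquad\square
$$

This completes the proof of the bounds in [4]. That paper also shows that $6/5$ is tight, by letting $\alpha\downarrow1$ with equal prior means. The following example adapts its construction.

**Proposition 1.** *For fixed $n_A\ge n_B\ge1$, the supremum of $\mathbb E[\mathrm{SEPT}]/\mathbb E[\mathrm{OPT}]$ over $\omega$, $\alpha$, and $\mu$ equals the bound of Theorem 1. For $n_B=1$, it is $6/5$ when $n_A=2$ and $5/4$ when $n_A\in\{3,4\}$.*

*Proof.* For $0<\epsilon<1$, take $\omega=\epsilon^2$, $\alpha=1+\epsilon^2$, and $\mu=1+\epsilon$. The prior means are 1 in class $J^A$ and $1/(1+\epsilon)$ in class $J^B$. Thus SEPT processes all of $J^B$ first, and $\mathbb E[\mathrm{SEPT}]\ge N/(1+\epsilon)$ by (2) and Lemma 1(a).

Let $\Pi$ start with a job of $J^A$, of length $X_1$. If $X_1\le\epsilon$, it processes the rest of $J^A$ and then $J^B$. Otherwise it processes $J^B$ and then the rest of $J^A$. This policy has $(n_A-1)n_B=q$ bad pairs, and each good pair has expected delay at most 1.

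On the event $X_1\le\epsilon$, the delay of a bad pair has conditional mean $(\omega+X_1)/\alpha\le2\epsilon$ by (1). On the complementary event it has conditional mean $1/\mu<1$, and

$$
\Pr[X_1>\epsilon]=\mathbb E[e^{-\vartheta\epsilon}]=\Big(\frac{\omega}{\omega+\epsilon}\Big)^{\alpha}\le\epsilon .
$$

So each bad pair has expected delay at most $3\epsilon$, and $\mathbb E[\mathrm{OPT}]\le N-q+3q\epsilon$. As $\epsilon\downarrow0$, the resulting lower bound on the ratio tends to $N/(N-q)=1+q/(N-q)$. $\square$

## 5 Concluding remarks

The proof explains the constant $5/4$. With one job of known rate, at most one fifth of all pairs are bad. This fraction is reached with 2 of 10 pairs for $n_A=3$ and with 3 of 15 pairs for $n_A=4$.

The proofs of Lemma 1 and Theorem 1 do not depend on the exponential or gamma form. They apply whenever the processing times are positive, have finite means, and have a joint distribution invariant under permutations within each class, with SEPT selecting by conditional mean. This includes the model of [6], in which both rates are unknown. Since $q<n^2/4<N/2$, Theorem 1 also yields the factor 2 for $\ell$-SEPT obtained there.
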